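\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\normalsize\bfseries}{\thesection}{0pt}{}[.]
\titlespacing{\section}{0pt}{\parskip+1ex}{2ex}
\newtheorem{theorem}{Theorem}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }

\begin{document}

\title{How much force minimal dissipation requires when a nanomechanical trap is resized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much control effort, measured by the time integral of the mean square force, is needed to drive an inertial Brownian particle close to minimal dissipation by a smooth potential. We treat two tasks, in any dimension. The first is to change the stiffness of an isotropic harmonic trap at minimal work. The second is to compress uniformly a trap of arbitrary shape and quadratic growth at minimal heat, with the final mean energy and mean square position assigned. For both we prove that coming within $\delta$ of the infimum requires an effort of order $\delta^{-3/2}$, and that this effort suffices up to logarithmic factors. If effort is charged at a small price $g$, the optimal cost exceeds its limit by $g^{2/5}$, again up to logarithms. Nearly optimal protocols break the density into a pattern of length scale $g^{1/5+o(1)}$. Harmonic protocols are therefore not optimal for small $g$, even between harmonic traps.
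\end{abstract}
\maketitle

Micromechanical oscillators now erase bits at a cost close to Landauer's bound \cite{Dago}, and levitated nanoparticles are steered between equilibria faster than they relax \cite{Raynal}. In these systems inertia matters, and the control is a potential that depends on position alone. Its strength is a limited resource \cite{Baldovin,Odajima}. A designer thus needs to know how much force it takes to come within a given margin of the least possible dissipation.

Without inertia, minimal dissipation is a problem of optimal transport \cite{Aurell}. With inertia, transport distances bound from below both the dissipation \cite{MGS,DS} and the force \cite{Sabbagh}, and the best harmonic protocols contain impulsive kicks at the end times \cite{GSS} (see also \cite{Blaber}). Muratore-Ginanneschi and Schwieger \cite{MGS} regularized the problem by adding a control cost of weight $g$, and asked what the optimal strategy becomes as $g\to0$. Between Gaussian states they found Gaussian extremals, which follow a slow manifold outside boundary layers of duration $O(\sqrt g)$. Gaussian solutions remain the benchmark for this and related cost functionals \cite{SBM,SLBM}.

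In this letter we study the limit $g\to0$ over all smooth potentials for two tasks: a change of stiffness with free final state, and a uniform compression with two final moments assigned. The control cost is the mean square force. The limit turns out to be singular in the interior of the time interval. Least dissipation calls for a kinetic temperature that a cloud of the optimal width and entropy can have only if it contains voids. The cloud must therefore split into cells separated by walls. Heuristically, cells of size $\ell$ with walls of thickness $\eta\ell$ add $\ell^2+\eta^2$ to the dissipation and need an effort $1/(\eta\ell^2)$. The balance is $\ell\sim\eta\sim g^{1/5}$, at a total price $g^{2/5}$. We prove that no protocol does better in order of magnitude, and we construct one that does as well up to logarithms.

The construction adapts the period doubling of Kohn and M\"uller \cite{KM}, here in time. It uses local Maxwellians, as do shortcuts to equilibrium \cite{GO}, and the relative entropy method \cite{Yau}. The lower bound combines an interpolation argument in the spirit of \cite{KO} with a velocity averaging estimate \cite{GLPS}, obtained from a corrector like that of \cite{DMS}. Without bath or cost, potentials are known to produce very general rearrangements of phase space \cite{KPS}. The advantage of lattice-like over linear strategies in a Gaussian problem with restricted information recalls Witsenhausen's counterexample \cite{Wits}.

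\section{Model}

We set the mass, the Stokes time and the bath temperature to one. The density $\rho(q,p,t)$ on $\mathbb R^{2d}$ obeys
\begin{equation}\label{FP}
(\partial_t-\mathfrak L^\dagger)\rho=0,\qquad
\mathfrak L=p\cdot\partial_q+(F-p)\cdot\partial_p+\partial_p^2,\qquad F=-\partial_qU,
\end{equation}
for $0\le t\le\tf$. It starts from the equilibrium $\rho_\iota=\mu_\iota(q)\gamma(p)$, where $\mu_\iota\propto e^{-U_\iota}$ and $\gamma$ is the standard Gaussian density on $\mathbb R^d$. A \emph{protocol} is a potential $U(q,t)$ that is smooth apart from finitely many jumps in time, with bounded $q$-derivatives of each order $\ge2$. These bounds may depend on the protocol. Writing $\av{\cdot}$ for averages over $\rho$, the mean heat and the \emph{effort} are
\[
\mathcal Q=\int_0^{\tf}\bigl(\av{|p|^2}-d\bigr)\dd t,\qquad \cF=\int_0^{\tf}\av{|F|^2}\,\dd t .
\]
Up to a constant, $\mathcal Q+g\cF$ is the running cost of \cite{MGS} with the uncontrolled dynamics as reference (their $k=0$). We consider two problems.

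\step{(W) Change of stiffness} Here $U_\iota=\kappa_\iota|q|^2/2$, and at time $\tf$ the potential is set to $\kappa_{\mathrm f}|q|^2/2$. The stiffnesses are positive and distinct, and $\tf>0$ is arbitrary. Every protocol is admissible. As in \cite{GSS}, the cost is the mean work
\[
\cC=\mathcal Q+\tfrac12\av{|p|^2+\kappa_{\mathrm f}|q|^2}_{\tf}-d .
\]

\step{(L) Compression} Here $U_\iota$ is smooth, has bounded derivatives of each order $\ge2$, and grows at least quadratically. The target $\rho_{\mathrm f}$ is the equilibrium in $U_{\mathrm f}(q)=U_\iota(q/\lambda)$, where $e^{-\tf}<\lambda<1$. A protocol is admissible if $\av{|q|^2}$ and $\av{|p|^2/2+U_{\mathrm f}}$ take at time $\tf$ the values they have in $\rho_{\mathrm f}$. The cost is $\cC=\mathcal Q$. For $d=1$, $\lambda=1/2$ and a smoothed box, this is Landauer's erasure of a bit.

\smallskip
Below, $c$ and $C$ are positive constants that depend on the data of the problem and on fixed cutoffs, but not on the protocol, $\delta$ or $g$.

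\begin{theorem}\label{main}
In problem (W) or (L), let $\cC_0$ be the infimum of $\cC$ over admissible protocols. For all sufficiently small $\delta>0$ and $g>0$:
\begin{itemize}
\item[(a)] every admissible protocol with $\cC\le\cC_0+\delta$ has $\cF\ge c\,\delta^{-3/2}$;
\item[(b)] some admissible protocol with $\cC\le\cC_0+\delta$ has $\cF\le C\,\delta^{-3/2}|\ln\delta|^9$;
\item[(c)] $c\,g^{2/5}\le\inf(\cC+g\cF)-\cC_0\le C\,g^{2/5}|\ln g|^4$.
\end{itemize}
\end{theorem}

The stochastic flow behind \eqref{FP} has bounded derivatives and Jacobian $e^{-dt}$, so $\rho(\cdot,t)$ is a positive Schwartz function. Glaeser's inequality, $|\nabla\rho|^2\le C\rho\,\sup(\rho+|\nabla^2\rho|)$ with the supremum over the surrounding unit ball, shows that $|\nabla\rho|^2/\rho$ also decays rapidly. This justifies the integrations by parts below. In particular the entropy $S(\rho)=-\int\rho\ln\rho$ satisfies
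\begin{equation}\label{Sdot}
\dot S=\av{|\partial_p\ln\rho|^2}-d .
\end{equation}
In (L) the energy constraint gives $S(\rho_{\tf})\le S(\rho_{\mathrm f})=S(\rho_\iota)+d\ln\lambda$. The condition $\lambda>e^{-\tf}$ is thus necessary for an admissible protocol to exist. We write $H(\rho|\rho')=\int\rho\ln(\rho/\rho')$.

\section{Bounds}

We first express the cost as a constant plus nonnegative terms. They measure the deviation from a reference path with width $\sigma(t)>0$, entropy per degree of freedom $s(t)$, and kinetic temperature $\theta(t)$. Put
\[
\Theta=e^{2s}/\sigma^2,\qquad \alpha=\dot\sigma/\sigma,\qquad \phi=(\Theta/\theta)^{d/2}.
\]
Here $\Theta$ is the temperature that the cloud would have without voids, and $\phi$ will be the fraction of volume it occupies. The reference path solves, with a multiplier $\xi>0$,
\begin{equation}\label{ODE}
\dot s=\frac1\theta-1,\qquad \ddot\sigma=-\frac P\sigma,\qquad \dot\xi=-2P,\qquad
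\theta=\max(\sqrt\xi,\Theta),\qquad P=\theta-\frac\xi\theta\ge0 .
\end{equation}
We show that it can be chosen so that $\{\phi<1\}$ is an interval of positive length. We call its closure $I=[t_-,t_+]$. On $I$ we have $P=0$, so $\theta$ is constant and $\sigma$ is affine. Off $I$ we have $\theta=\Theta$. The path is smooth on each of these pieces.

\step{The path for (L)} Take
\[
\sigma=1-(1-\lambda)\frac t{\tf},\qquad s=\frac t{\tf}\ln\lambda,\qquad
\theta=\sqrt\xi=\frac1{1-|\ln\lambda|/\tf}.
\]
Convexity of the exponential gives $\Theta\le1<\theta$, so \eqref{ODE} holds and $I=[0,\tf]$. We set $\nu=\mu_\iota$, $m_2=\int|y|^2\nu(y)\,\dd y$, and
\begin{equation}\label{C0L}
\cC_\star=\frac{(1-\lambda)^2m_2}{\tf}+\frac{d\,|\ln\lambda|}{1-|\ln\lambda|/\tf}.
\end{equation}

\step{The path for (W)} We set $\nu=\gamma$, $m_2=d$, and
\begin{equation}\label{C0W}
\cC_\star=d\,\min\Bigl\{\int_0^{\tf}(\dot\sigma^2+\theta-1)\,\dd t+\tfrac12\bigl(\kappa_{\mathrm f}\sigma^2+\Theta\bigr)(\tf)-1\Bigr\},
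\end{equation}
subject to $\dot s=1/\theta-1$, $\theta\ge\Theta$ and $\sigma(0)=e^{s(0)}=\kappa_\iota^{-1/2}$.

To see that the minimum exists, use $\dot\sigma\in\mathbb R$ and $\Theta/\theta\in(0,1]$ as controls. The dynamics is affine in them and the integrand is convex. Since $s\ge s(0)-\tf$, a minimizing sequence has $\int(\dot\sigma^2+\sigma^{-2})\,\dd t\le C$, which bounds $|\ln\sigma|$. Then $\dot s$ is bounded too, and the direct method applies.

The final state is free, and the state derivatives of the dynamics and of the integrand are locally bounded by $C(1+\theta)$. Pontryagin's principle therefore holds in normal form \cite[Ch.~22]{Clarke}. With costates $\xi_\sigma$ and $\xi$, the Hamiltonian is $\dot\sigma^2+\xi_\sigma\dot\sigma+\theta-1+\xi(1/\theta-1)$. Minimizing it gives $\xi_\sigma=-2\dot\sigma$, $P\ge0$ and $P(\theta-\Theta)=0$. The adjoint equations are $\dot\xi_\sigma=2P/\sigma$ and $\dot\xi=-2P$, with
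\begin{equation}\label{trans}
\xi=\Theta,\qquad 2\dot\sigma+\kappa_{\mathrm f}\sigma=\Theta/\sigma\qquad\text{at }t=\tf .
\end{equation}
Thus $\xi$ is nonincreasing and positive, and \eqref{ODE} follows.

Let $\Lambda=\ln(\Theta/\sqrt\xi)$, so that $\{\phi<1\}=\{\Lambda<0\}$. With $\Lambda_+=\max(\Lambda,0)$, \eqref{ODE} gives
\[
P=2\sqrt\xi\,\sinh\Lambda_+,\qquad \dot\Lambda=2\xi^{-1/2}\cosh\Lambda_+-2-2\alpha,\qquad \dot\alpha=-P/\sigma^2-\alpha^2 .
\]
As $\xi$ and $\alpha$ are nonincreasing, $\ddot\Lambda\ge(P/\xi)\dot\Lambda$. This says that $\sqrt\xi\,\dot\Lambda$ is nondecreasing, so $\{\Lambda<0\}$ is an interval.

Suppose it were empty. Since $\Lambda(0)=-\frac12\ln\xi(0)$ and $\Lambda(\tf)=\frac12\ln\xi(\tf)$, we would have $\xi(0)\le1\le\xi(\tf)$. Then $\xi\equiv\theta\equiv1$ and $P\equiv0$, so $s$ is constant and $\sigma$ is affine. Because $\Theta(0)=\Theta(\tf)=1$, $\sigma$ is constant. Now \eqref{trans} gives $\kappa_{\mathrm f}=\kappa_\iota$, which we have excluded.

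\step{The cost identity} In both problems define
\[
w=p-\alpha q,\qquad J=\partial_p\ln\rho+\frac w\theta,\qquad \cI=\av{|J|^2},\qquad
G_t=e^{-ds}\,\nu\Bigl(\frac q\sigma\Bigr)\gamma\Bigl(\frac w{\sqrt\Theta}\Bigr).
\]
Let $G_{\mathrm f}$ be $G_{\tf}$ with $w$ replaced by $p$. In (L), $G_{\mathrm f}=\rho_{\mathrm f}$. Expanding the square gives
\begin{equation}\label{fisher}
\av{|\partial_p\ln\rho|^2}=\cI+\frac{2d}\theta-\frac{\av{|w|^2}}{\theta^2}.
\end{equation}
Consider $\mathcal N=\alpha(\av{|q|^2}-m_2\sigma^2)-\xi\,(S(\rho)-S(G_t))$, which vanishes at $t=0$. We have $S(G_t)=ds+\mathrm{const}$ and $\xi/\theta^2=1-P/\theta$. Hence \eqref{Sdot}, \eqref{ODE} and \eqref{fisher} yield
\[
\dot{\mathcal N}=\av{|p|^2}-m_2\dot\sigma^2-d\theta-\xi\cI
-2P\Bigl[\frac{\av{|q|^2}-m_2\sigma^2}{2\sigma^2}+\frac{\av{|w|^2}-d\theta}{2\theta}-S(\rho)+S(G_t)\Bigr].
\]
Wherever $P\ne0$ we have $\nu=\gamma$ and $\theta=\Theta$, so the bracket equals $H(\rho_t|G_t)$.

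In (L) the two final constraints give $\mathcal N(\tf)=\xi H(\rho_{\tf}|G_{\mathrm f})$. In (W), \eqref{trans} gives at time $\tf$
\[
\mathcal N+\tfrac12(\av{|p|^2}-d\Theta)+\tfrac12\kappa_{\mathrm f}(\av{|q|^2}-d\sigma^2)=\xi H(\rho_{\tf}|G_{\mathrm f}).
\]
Integrating $\dot{\mathcal N}$, we find for every admissible protocol
\begin{equation}\label{identity}
\cC=\cC_\star+\int_0^{\tf}\bigl[\xi\,\cI+2P\,H(\rho_t|G_t)\bigr]\dd t+\xi(\tf)\,H(\rho_{\tf}|G_{\mathrm f}).
\end{equation}
Thus $\cC_0\ge\cC_\star$, and the protocols constructed below will give equality. In (L), the identity also shows that a nearly optimal protocol ends close to the whole target density in relative entropy.

\section{Kinetic moments and minimal effort}

Fix an admissible protocol with $\cC\le\cC_\star+\delta$, where $0<\delta\le1$. By \eqref{identity},
\begin{equation}\label{small}
\int_0^{\tf}\cI\,\dd t\le C\delta,\qquad \int_0^{\tf}\sqrt{\cI}\,\dd t\le C\sqrt\delta .
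\end{equation}
We show that the position density is weakly close to a smooth envelope, and yet takes essentially two values relative to it. We then bound the force needed to hold the resulting interfaces.

\step{The envelope} Let $y=q/\sigma$. For a function $f$ of $y$ alone,
\[
\frac{\dd}{\dd t}\av{f}=\frac1\sigma\av{w\cdot\nabla f}=\frac\theta\sigma\av{J\cdot\nabla f}.
\]
Initially $y$ has density $\nu$. The Cauchy--Schwarz inequality and \eqref{small} give, at all times,
\begin{equation}\label{envelope}
\av{|y|^2}\le C,\qquad \Bigl|\av f-\int f\nu\Bigr|\le C\sqrt\delta\,\|\nabla f\|_\infty .
\end{equation}

\step{Two values} Set
\[
z=\frac w{\sqrt\theta},\qquad r=\frac{e^{ds}\rho}{\nu(y)},\qquad n(y,t)=\int r\,\dd z,\qquad \chi=\mathbf 1_{\{n>1/2\}} .
\]
Then $\rho\,\dd q\,\dd p=\phi^{-1}\nu r\,\dd y\,\dd z$, so $y$ has density $\nu n/\phi$. With $\mathfrak D=\partial_t+p\cdot\partial_q+(F-p+w/\theta)\cdot\partial_p$, equation \eqref{FP} reads $\mathfrak D\rho+d\dot s\rho=\partial_p\cdot(\rho J)$. Therefore
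\begin{equation}\label{req}
\mathfrak Dr=\partial_p\cdot(rJ)-\frac r\sigma\,w\cdot\nabla\ln\nu .
\end{equation}
For $0\le\omega\le1$ let $Z_\omega(t)=\av{r^{\mathrm i\omega}}$. Using $w=\theta(J-\partial_p\ln\rho)$ and $\int r^{\mathrm i\omega}\partial_p\rho\,\dd p=0$, we obtain
\[
\dot Z_\omega=-\mathrm i\omega\Bigl\langle r^{\mathrm i\omega}J\cdot\Bigl[(1+\mathrm i\omega)\,\partial_p\ln\rho+\frac\theta\sigma\nabla\ln\nu\Bigr]\Bigr\rangle .
\]
The force has dropped out. Since $|\nabla\ln\nu|\le C(1+|y|)$, \eqref{fisher} and \eqref{envelope} give $|\dot Z_\omega|\le C(\sqrt{\cI}+\cI)$. So $Z_\omega$ stays within $C\sqrt\delta$ of $Z_\omega(0)=\int\gamma^{1+\mathrm i\omega}$, whose modulus is $(1+\omega^2)^{-d/4}$.

The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $2H(f|\gamma)\le\int f|\nabla\ln(f/\gamma)|^2$ for probability densities $f$. We apply it at fixed $y$, together with Pinsker's inequality, and get
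\begin{equation}\label{maxwell}
\phi^{-1}\int\nu\,|r-n\gamma(z)|\,\dd y\,\dd z\le\sqrt{\theta\cI}.
\end{equation}
The map $r\mapsto r^{1+\mathrm i\omega}$ is $2$-Lipschitz on $[0,\infty)$. We may thus replace $r$ by $n\gamma$ in $Z_\omega$ and divide by $Z_\omega(0)$:
\[
\Bigl|\int\nu n\,(1-n^{\mathrm i\omega})\,\dd y\Bigr|\le C(\sqrt\delta+\sqrt{\cI}).
\]
We take the real part and integrate over $\omega$ and $t$. As $1-x^{-1}\sin x\ge c\min(1,x^2)$, this gives $\iint\nu n\min(1,\ln^2n)\,\dd y\,\dd t\le C\sqrt\delta$. Elementary estimates give $\min(1,|n-\chi|^2)\le Cn\min(1,\ln^2n)$ and $|n-\chi|\le Cn\min(1,|\ln n|)$. Using Cauchy--Schwarz for the second, we conclude that
\begin{equation}\label{twovalues}
\iint\nu\,\min(1,|n-\chi|^2)\,\dd y\,\dd t\le C\sqrt\delta,\qquad
\iint\nu\,|n-\chi|\,\dd y\,\dd t\le C\delta^{1/4}.
\end{equation}

Now fix $\Omega=I'\times B$, where $I'$ is a compact interval of positive length in the interior of $I$ and $B$ is a ball. For $\ell\le1$, let $[\,\cdot\,]_\ell$ denote convolution in $y$ with a standard mollifier of radius $\ell$. By duality, \eqref{envelope} gives $\|[\nu(n-\phi)]_\ell\|_{L^1(\dd y)}\le C\sqrt\delta/\ell$. We replace $n$ by $\chi$ using \eqref{twovalues}. Since $\nu$ is positive and Lipschitz near $B$,
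\begin{equation}\label{coarse}
\bigl\|[\chi]_\ell-\phi\bigr\|_{L^1(\Omega)}\le C\Bigl(\frac{\sqrt\delta}\ell+\delta^{1/4}+\ell\Bigr).
\end{equation}

\step{Interfaces} Choose a smooth cutoff $\zeta(y,t)$, compactly supported in space and in the interior of $I$, with $\zeta=1$ when $t\in I'$ and $\operatorname{dist}(y,B)\le1$. Let $\cF_\zeta$ be the effort spent during its time support. Choose a smooth concave $\Phi$ that equals $r$ on $[0,1]$ and is constant on $[2,\infty)$. Choose also a radial $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi\ge0$ and $\int\varphi\gamma=1$. Define the truncated moments
\[
(u,\,j,\,\Pi)=\zeta\int(1,\,z,\,z\otimes z)\,\varphi(z)\,\Phi(r)\,\dd z,\qquad
\Pi'=\Pi-c_1u\,\mathrm{Id},\qquad c_1=\int z_1^2\varphi\gamma>0 .
\]
They are bounded by $C$. Since $\Phi(\chi\gamma)=\chi\gamma$, we have
\[
|\Phi(r)-\chi\gamma|^2\le C|r-n\gamma|+C\min(1,|n-\chi|^2).
\]
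With $\|\cdot\|$ the norm of $L^2(\dd y\,\dd t)$, \eqref{small}, \eqref{maxwell} and \eqref{twovalues} imply
\begin{equation}\label{closure}
\|u-\zeta\chi\|^2+\|j\|^2+\|\Pi'\|^2\le C\sqrt\delta .
\end{equation}

In the variables $(y,z)$ we have $\mathfrak D=\partial_t+\varpi z\cdot\partial_y+(\theta^{-1/2}F+l)\cdot\partial_z$. Here $\varpi=\sqrt\theta/\sigma$, and $l$ is linear in $(y,z)$ and independent of the protocol. Equation \eqref{req} becomes
\[
\mathfrak D\,\Phi(r)=\theta^{-1}\bigl[(\partial_z^2+z\cdot\partial_z)\Phi(r)-\Phi''(r)|\partial_zr|^2\bigr]+r\Phi'(r)\bigl(d/\theta-\varpi z\cdot\nabla\ln\nu\bigr).
\]
Integrating against $\zeta\varphi$ and $\zeta z\varphi$, and moving the $z$-derivatives onto these weights, gives
\begin{equation}\label{moments}
\partial_tu+\varpi\,\partial_y\cdot j=A_0,\qquad
\partial_tj+\varpi\,(c_1\partial_yu+\partial_y\cdot\Pi')=A_1 .
\end{equation}
Each source splits as $A'+A''$, with $\|A'\|^2\le C\cF_\zeta$ and $\|A''\|_{L^1}\le C$. Indeed, $A'$ is the force term, and $|A'|\le C|\zeta F|\min(1,n)\le C|\zeta F|\sqrt n$. The term with $\Phi''$ is bounded in $L^1$ by \eqref{fisher} and \eqref{small}, because $|\Phi''(r)|\le C/r$. All other terms are bounded and supported in $\operatorname{supp}\zeta$.

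For a length $h>0$ put $\mathsf T=h\partial_y(1-h^2\partial_y^2)^{-1}$ and
\[
E^2=h\iint\partial_yu\cdot\mathsf Tu\,\dd y\,\dd t=\iint\frac{h^2|k|^2}{1+h^2|k|^2}\,|\hat u(k,t)|^2\,\dd k\,\dd t .
\]
The Fourier symbols show that $\|\mathsf Tu\|\le E$ and $\|h\partial_y\mathsf Tu\|\le E$, and that $\mathsf T$ and $h\partial_y\mathsf T$ are contractions of $L^2$. Moreover $\mathsf T$ is bounded on $L^\infty$ uniformly in $h$. This follows by scaling, since the kernel of $\partial_y(1-\partial_y^2)^{-1}=\int_0^\infty e^{-x}\partial_ye^{x\partial_y^2}\,\dd x$ is integrable.

We insert \eqref{moments} into $h\iint\partial_t(j\cdot\mathsf Tu)\,\dd y\,\dd t=0$. The terms with $A''$ are paired with bounded functions, and we find
\[
E^2\le C\Bigl(\|\Pi'\|E+\|j\|^2+h\sqrt{\cF_\zeta}\,(E+\|j\|)+h\Bigr).
\]
By \eqref{closure}, $E^2\le C(\sqrt\delta+h^2\cF_\zeta+h)$.

For shifts $|x|\le h$, Plancherel's theorem gives $\|u(\cdot+x)-u\|^2\le5E^2$. By \eqref{closure}, the same bound holds for $\zeta\chi$, up to a constant factor and an error $C\sqrt\delta$. A shift of length at most $\ell$ is a sum of $\lceil\ell/h\rceil$ such shifts. The increments of an indicator have absolute value equal to their square, so the triangle inequality in $L^1$ yields
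\begin{equation}\label{fine}
\bigl\|[\chi]_\ell-\chi\bigr\|_{L^1(\Omega)}\le C\Bigl(1+\frac\ell h\Bigr)\bigl(\sqrt\delta+h^2\cF_\zeta+h\bigr).
\end{equation}

\step{Choice of scales} On $\Omega$ we have $|\chi-\phi|\ge\min(\phi,1-\phi)\ge c$. Take $\ell=K_1\sqrt\delta$. For $K_1$ large and then $\delta$ small, \eqref{coarse} forces the left side of \eqref{fine} to be at least $c$. With $h=K_2\delta\le\ell$ we get
\[
c\le CK_1\bigl(K_2^{-1}+K_2\,\delta^{3/2}\cF_\zeta+\sqrt\delta\bigr).
\]
Taking $K_2$ large and then $\delta$ small, we arrive at the lower bound
\begin{equation}\label{lower}
\cF\ge\cF_\zeta\ge c\,\delta^{-3/2}.
\end{equation}

\section{Branching protocols}

We now construct, for every small $\eta=2^{-M}$, an admissible protocol with
\begin{equation}\label{upper}
\cC-\cC_\star\le C\eta^2|\ln\eta|^4,\qquad \cF\le C\eta^{-3}|\ln\eta|^3 .
\end{equation}
Small cells can be compressed quickly at little dissipation, while large cells need less force. We therefore create small cells and merge them in pairs. For $j=0,\dots,M$, now a level index, put
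\[
\ell_j=2^j\eta^2,\qquad \tau_j=\frac{|I|}5\,4^j\eta^2,\qquad L=K|\ln\eta|,\qquad \varepsilon=L^2\eta .
\]
The large constant $K$ is fixed below. Note that $\ell_j\le\eta$, $\ell_j\le C\tau_j$ and $\ell_j^2/\tau_j=5\eta^2/|I|$.

\step{Walls and cells} Let $\Psi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Let $D(x)=(\sin^2\pi x+\eta^{2K})^{1/2}$. We have $|D'|\le\pi|\cos\pi x|$ and $DD''+D'^2=\pi^2\cos2\pi x$, whence
\begin{equation}\label{D}
|D'|\le\pi,\qquad D''\ge-\pi^2 .
\end{equation}
In terms of a label $x\in\mathbb R^d$ and heights $h_j(t)\in[0,1]$, the walls are
\[
V(x,t)=L\sum_{i=1}^d\sum_{j=0}^M\Psi\Bigl(3h_j(t)-\frac{D(x_i/\ell_j)}\eta\Bigr).
\]
Let $Y_*$ be a smooth nondecreasing staircase with $Y_*(0)=0$ and $Y_*(x+1)=Y_*(x)+1$. We require that $Y_*'\le C/\eta$ and that $Y_*'$ be supported within $\eta/4$ of the integers. Put $Y_j(x)=\ell_jY_*(x/\ell_j)$. If $h_j=1$, then $V\ge L$ wherever $Y_j'(x_i)\ne0$.

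Given a temperature $\vartheta(t)\in[\Theta,\theta]$ and a convex combination $Y(\cdot,t)$ of the $Y_j$, we place the label $x$ at the position
\[
q_i=X_i(x,t)=a\,x_i+(\sigma-a)\,Y(x_i,t),\qquad a=e^s/\sqrt\vartheta\in[c,\sigma].
\]
This is a diffeomorphism with $a\le\partial_{x_i}X_i\le C/\eta$. From now on $x$ is regarded as a function of $(q,t)$, but $\partial_tV$, $\partial_tX$ and, later, $\partial_tb$ denote derivatives at fixed $x$. The velocity field is $v=\psi(t)\,\partial_tX$, with a switch $\psi\in[0,1]$.

\step{Schedule} By default all $h_j$ vanish, $\vartheta=\Theta$, $Y=Y_0$ and $\psi=1$, so that $X=\sigma x$. A \emph{move of level $j$} lasts a time $\tau_j$ and interpolates one parameter linearly, with weight $\Psi((t-t_0)/\tau_j)$.

Two moves of level $0$, the \emph{kicks}, take $\psi$ from $0$ to $1$ on $[0,\tau_0]$ and back to $0$ on $[\tf-\tau_0,\tf]$. Starting at $t_-+\tau_0$, we perform in succession:
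\begin{itemize}
\item two moves of level $0$, which raise $h_0$ to $1$ and then take $\vartheta$ from $\Theta$ to $\theta$;
\item for $j=0,\dots,M-1$, three moves of level $j$, which raise $h_{j+1}$ to $1$, take $Y$ from $Y_j$ to $Y_{j+1}$, and lower $h_j$ to $0$.
\end{itemize}
These moves are later undone in reverse order, ending at $t_+-\tau_0$. The pause in between lasts from $\tau_M$ to $5\tau_M$, and we count it as a move of level $M$. We also count the first and last time slots of length $\tau_0$ in $I$ as moves of level $0$. There are $O(L)$ moves in all.

In a move of level $j$ other than a kick, only $h_j$ and $h_{j+1}$ can be nonzero. Either $a=\sigma$ throughout the move, or the steps of $Y$ lie inside fully raised walls. Since $X_i/\sigma=x_i+(1-a/\sigma)(Y-x_i)$ and $|Y-x_i|\le2\ell_j$, we have
\begin{equation}\label{kinematics}
|v-\alpha q|\le C\frac{\ell_j}{\tau_j},\qquad |\partial_t^2X|\le C\frac{\ell_j}{\tau_j^2},\qquad\text{and on }\{V<L\}:\quad
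\partial_{x_i}X_i=a,\quad \partial_{q_i}v_i=\frac{\dot a}a .
\end{equation}

\step{Force and residual} With $\bar w=p-v$ and $\bar\mu=a^{-d}\nu(q/\sigma)e^{-V}$, define an unnormalized trial density and the force by
\begin{equation}\label{force}
\bar\rho=e^{-ds}\nu\Bigl(\frac q\sigma\Bigr)e^{-V}\gamma\Bigl(\frac{\bar w}{\sqrt\vartheta}\Bigr),\qquad
F=\vartheta\,\partial_q\ln\bar\mu+(\partial_t+v\cdot\partial_q)v+v .
\end{equation}
Each $v_i$ depends on $q_i$ and $t$ only, so $F$ is a gradient. It is the sum of $(\vartheta/\sigma)(\nabla\ln\nu)(q/\sigma)$, a linear field and a smooth periodic field. It therefore defines a protocol, and we let $\rho$ be the corresponding solution of \eqref{FP}. The trial density equals $\rho_\iota$ at time $0$ and $G_{\mathrm f}$ at time $\tf$. Outside the moves it equals $G_t$.

Direct differentiation, using $\dot\vartheta/(2\vartheta)=\dot s-\dot a/a$, gives $(\partial_t-\mathfrak L^\dagger)\bar\rho=R\bar\rho$ with
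\[
R=-\partial_tV+\frac{v-\alpha q}\sigma\cdot\nabla\ln\nu+\sum_i\frac{\bar w_i^2}\vartheta\Bigl(\partial_{q_i}v_i-\frac{\dot a}a\Bigr)+\Bigl(\frac{|\bar w|^2}\vartheta-d\Bigr)\Bigl(\frac1\theta-\frac1\vartheta\Bigr).
\]
Outside the moves $R=0$. The last term vanishes except in moves of level $0$.

Call a point \emph{good} if $|q|^2+|\bar w|^2\le L$, $V<L$, and $|\sin(\pi x_i/\ell_j)|\ge\eta^K$ for all $i,j$. Call a quantity \emph{negligible} if it is $O(\eta^{c_0K-C_0})$, where $c_0>0$ and $C_0$ stand for constants independent of $K$.

We have $\bar\rho\le Ce^{-c_0(|q|^2+|\bar w|^2)-V}$ and $|v|\le C(1+|q|)$. The third condition for goodness excludes a periodic set of positions of relative volume at most $CM\eta^{K-1}$. Every fixed polynomial in $(q,p)$ therefore has a negligible $\bar\rho$-integral over the bad points. Everywhere,
\begin{equation}\label{crude}
|F|\le C(1+|\dot\psi|)|q|+\eta^{-C_0},\qquad |R|\le\eta^{-C_0}(1+|q|^2+|p|^2),
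\end{equation}
because $F$ and $R$ contain only the first derivative of $D$. We fix $K$ so large that the finitely many negligible quantities below are $O(\eta^2)$.

By \eqref{kinematics} and $\eta/\tau_0\ge c$, at good points in any move of level $j$,
\begin{equation}\label{Rgood}
|R+\partial_tV|\le CL\eta/\tau_j .
\end{equation}
Also $|\partial_tV|\le CL/\tau_j$ and $|\partial_xV|\le CL/(\eta\ell_j)$. Both derivatives vanish unless some $x_i$ lies within $C\eta\ell_j$ of $\ell_j\mathbb Z$. The good points with this property have $\bar\rho$-mass at most $C\eta$, since there $\dd q=a^d\dd x$ and $|q-\sigma x|\le C$. Summing over the moves,
\begin{equation}\label{RL1}
\int_0^{\tf}\!\!\int\bar\rho\,|R|\le C\varepsilon .
\end{equation}

\step{Comparison with the true density} Estimate \eqref{RL1} is of first order in $\eta$, whereas \eqref{upper} requires second order. We gain the missing factor from a pointwise bound. The idea is that a particle crossing a wall receives a work equal to the small wall speed times the momentum transferred.

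In a move of level $j$ that changes a height $h$, set
\[
b_i=A\,\eta\,\ell_j\,|\dot h|\,D'(x_i/\ell_j),
\]
where $A$ is a constant. At other times set $b=0$. This field is smooth. By \eqref{D},
\[
|b|\le CA\eta,\qquad |\partial_tb|\le CA\eta/\tau_j,\qquad \partial_{q_i}b_i\ge-CA\eta/\tau_j .
\]
Suppose that the term $(i,j')$ of $V$, with $j'\in\{j,j+1\}$, has $\Psi'\ne0$ at a good point. Then $x_i$ is within $C\eta\ell_j$ of $\ell_{j'}\mathbb Z\subset\ell_j\mathbb Z$. So $D'(x_i/\ell_j)$ and $D'(x_i/\ell_{j'})$ have the same sign, and by goodness both have modulus at least $1$. It follows that at good points
\begin{equation}\label{virial}
-b\cdot\partial_xV\ge\frac A6\,|\partial_tV| .
\end{equation}

For any function $\Gamma$ we have $(\partial_t-\mathfrak L^\dagger)(\bar\rho\Gamma)=\bar\rho\,(R\Gamma+\mathfrak M\Gamma)$, where
\[
\mathfrak M=\partial_t+p\cdot\partial_q+(F-p+2\bar w/\vartheta)\cdot\partial_p-\partial_p^2 .
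\]
From \eqref{force},
\[
\mathfrak M(b\cdot\bar w)=\vartheta\,b\cdot\partial_q\ln\bar\mu+\bar w\cdot\partial_tb+\sum_i\bar w_i^2\,\partial_{q_i}b_i+\sum_ib_i\bar w_i\Bigl(\frac2\vartheta-1-\partial_{q_i}v_i\Bigr).
\]
This is at least $-\eta^{-C_0}(1+|q|^2+|p|^2)$ everywhere. When $b\ne0$, $\dot a/a$ is bounded. At good points, \eqref{kinematics} and \eqref{virial} then give
\[
\mathfrak M(b\cdot\bar w)\ge cA|\partial_tV|-CAL\eta/\tau_j .
\]
Let $\Gamma=\Gamma_0(t)+b\cdot\bar w$, where $\Gamma_0(0)=0$, $\dot\Gamma_0=\tilde AL\eta/\tau_j$ in moves of level $j$, and $\dot\Gamma_0=0$ otherwise. We choose first $A$ and then $\tilde A$ large. By \eqref{Rgood}, at good points $\mathfrak M\Gamma\ge2|R|$, and $|\Gamma|\le C\varepsilon\le1$ for small $\eta$.

The two functions $f_\pm=\bar\rho\Gamma\pm(\bar\rho-\rho)$ vanish initially and satisfy
\[
(\partial_t-\mathfrak L^\dagger)f_\pm=\bar\rho\,(\mathfrak M\Gamma+R\Gamma\pm R).
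\]
The right side is nonnegative at good points. Its negative part is thus negligible in $L^1$ with weight $1+|q|^2+|p|^2$. The propagator of \eqref{FP} preserves positivity. By \eqref{crude}, $\int|\dot\psi|\,\dd t=2$ and Gronwall's lemma, its norm on this weighted space is at most $\eta^{-C_0}$. Duhamel's formula shows that the negative parts of $f_\pm$ are negligible. Hence, uniformly in time,
\begin{equation}\label{compare}
|\rho-\bar\rho|\le C\varepsilon\,\bar\rho+\varrho,\qquad \varrho\ge0,\qquad \int(1+|q|^2+|p|^2)\,\varrho\quad\text{negligible}.
\end{equation}
In particular the second moments of $\rho$ are bounded.

\step{Dissipation and effort} Differentiating the relative entropy gives
\[
\frac{\dd}{\dd t}\int\rho\ln\frac\rho{\bar\rho}=-\Bigl\langle\Bigl|\partial_p\ln\frac\rho{\bar\rho}\Bigr|^2\Bigr\rangle-\int\rho R,\qquad
\frac{\dd}{\dd t}\int\bar\rho=\int\bar\rho R .
\]
At any time $t$ outside the open interval $(t_-,t_+)$, in particular at $\tf$, the trial density has mass one. For such $t$, \eqref{crude}, \eqref{RL1} and \eqref{compare} give
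\begin{equation}\label{relent}
H(\rho_t|\bar\rho_t)+\int_0^t\Bigl\langle\Bigl|\partial_p\ln\frac\rho{\bar\rho}\Bigr|^2\Bigr\rangle\dd t'=\int_0^t\!\!\int(\bar\rho-\rho)R\le C\varepsilon^2 .
\end{equation}
Now write
\[
J=\partial_p\ln\frac\rho{\bar\rho}+\frac{v-\alpha q}\theta+\bar w\Bigl(\frac1\theta-\frac1\vartheta\Bigr).
\]
The last two terms contribute at most $C(\ell_j^2/\tau_j+\tau_0)\le C\eta^2$ per move to $\int\cI\,\dd t$. Hence $\int\cI\,\dd t\le C\varepsilon^2$.

Off $I$, \eqref{relent} bounds $H(\rho_t|G_t)$ by $C\varepsilon^2$, except during the kicks. These last $O(\eta^2)$, and there $H(\rho_t|G_t)\le C$ because $|\ln(\bar\rho/G_t)|\le C(|q|^2+|p|^2)$. In problem (W), identity \eqref{identity} now gives $\cC-\cC_\star\le C\varepsilon^2$.

By \eqref{crude} and \eqref{compare}, it suffices to estimate the effort against $\bar\rho$ at good points. A kick contributes at most $C/\tau_0$, and the times outside the moves at most $C$. By \eqref{kinematics}, any other move of level $j$ contributes at most
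\[
C\tau_j\Bigl(L+\frac{\ell_j^2}{\tau_j^4}+\eta\,\frac{L^2}{\eta^2\ell_j^2}\Bigr)\le CL^2\eta^{-3}.
\]
Summing over the $O(L)$ moves proves \eqref{upper} for (W).

\step{Final constraints in (L)} Take $(\lambda',\Theta')$ near $(\lambda,1)$. Let $\sigma$ and $s$ be affine, with the same initial values as before and final values $\lambda'$ and $\ln(\lambda'\sqrt{\Theta'})$, and let $\theta=1/(1+\dot s)$. We still have $\Theta<\theta$, so the construction and its estimates apply to this path with uniform constants.

The final trial density is $\lambda'^{-d}\mu_\iota(q/\lambda')$ times a Maxwellian of temperature $\Theta'$. Its two constrained moments are
\[
\mathsf m=\Bigl(\lambda'^2m_2,\ \frac{d\,\Theta'}2+\int\mu_\iota(y)\,U_\iota(\lambda'y/\lambda)\,\dd y\Bigr).
\]
The Jacobian of this map is triangular and invertible, so we may use $\mathsf m$ as the parameter. By \eqref{compare}, the true final moments are $\mathsf m+\mathsf e(\mathsf m)$ with $|\mathsf e|\le C\varepsilon$. At fixed $\eta$ the force depends continuously on $\mathsf m$ and is uniformly Lipschitz in $q$, so $\mathsf e$ is continuous.

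Let $\mathsf m_{\mathrm f}$ be the target moments. By Brouwer's theorem, $\mathsf m\mapsto\mathsf m_{\mathrm f}-\mathsf e(\mathsf m)$ has a fixed point within $C\varepsilon$ of $\mathsf m_{\mathrm f}$. The corresponding protocol is admissible.

We evaluate \eqref{identity} for it along the original reference path. The perturbation changes $\alpha$ and $\theta$ by $O(\varepsilon)$, and so changes $J$ by at most $C\varepsilon(|q|+|p|)$. Thus $\int\cI\,\dd t\le C\varepsilon^2$ still holds. At time $\tf$,
\[
H(\rho|\rho_{\mathrm f})=H(\rho|\bar\rho)+H(\bar\rho|\rho_{\mathrm f})+\int(\rho-\bar\rho)\ln\frac{\bar\rho}{\rho_{\mathrm f}} .
\]
The first term is $O(\varepsilon^2)$ by \eqref{relent}. So is the second, being a smooth nonnegative function of $(\lambda',\Theta')$ that vanishes at $(\lambda,1)$. So is the third, by \eqref{compare} and $|\ln(\bar\rho/\rho_{\mathrm f})|\le C\varepsilon(1+|q|^2+|p|^2)$. This proves \eqref{upper} for (L).

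\section{Limit of vanishing $g$}

Letting $\eta\to0$ in \eqref{upper} shows that $\cC_0=\cC_\star$, given by \eqref{C0L} or \eqref{C0W}. Part (a) of Theorem~\ref{main} is then \eqref{lower}. Part (b) is \eqref{upper} with $\eta$ a small multiple of $\delta^{1/2}|\ln\delta|^{-2}$. Taking $\eta$ of order $g^{1/5}$ gives the upper bound in (c). For the lower bound, either $\cC-\cC_0>g^{2/5}$, or part (a) gives $g\cF\ge c\,g^{2/5}$. This completes the proof of Theorem~\ref{main}. In particular no protocol attains $\cC_0$.

The same estimates describe all nearly optimal protocols. Suppose that $\cC+g\cF\le\cC_0+\delta$ with $\delta=g^{2/5+o(1)}$. Then $\cF\le\delta/g$, while \eqref{lower} applies with $\zeta$ supported in any prescribed subinterval of $I$. With $h=\delta$, the right side of \eqref{fine} is at most $(1+\ell/\delta)\,g^{1/5+o(1)}$. Together with \eqref{twovalues} and \eqref{coarse}, this proves the second result.

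\begin{theorem}\label{pattern}
In problem (W) or (L), consider admissible protocols with $\cC+g\cF\le\cC_0+g^{2/5+o(1)}$ as $g\to0$. Let $\Omega=I'\times B$ be as above. The effort spent during $I'$ is $g^{-3/5+o(1)}$. The density of $q/\sigma$ differs from $\nu\chi/\phi$ by $o(1)$ in $L^1(\Omega)$. For $\ell=g^{\beta}$ we have, in $L^1(\Omega)$,
\[
[\chi]_\ell-\phi\to0\quad\text{if }0<\beta<\tfrac15,\qquad
[\chi]_\ell-\chi\to0\quad\text{if }\beta>\tfrac15 .
\]
\end{theorem}

The cloud thus occupies a fraction $\phi(t)<1$ of the volume, in a pattern of length scale $g^{1/5+o(1)}$. The force diverges throughout $I$, and not only in boundary layers.

\section{Harmonic protocols}

Suppose that $U_\iota$ is harmonic. A protocol quadratic in $q$ keeps $\rho$ Gaussian. Assume that admissible protocols of this kind had $\cC\to\cC_0$. By \eqref{envelope}, the Gaussian densities $\nu n/\phi$ would converge weakly to $\nu$ at each time, and hence in $L^1$. By \eqref{twovalues}, $\chi-\phi$ would then tend to zero in $L^1(\Omega)$, which is impossible.

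Harmonic protocols therefore stay a fixed distance above $\cC_0$. For every change of stiffness and every duration, the best harmonic protocol of \cite{GSS} is beaten by a smooth anharmonic one.

This conclusion does not depend on how control is priced. If the penalty is nonnegative and finite on each protocol, the penalized infimum tends to $\cC_0$ as $g\to0$. The penalties $\int\av{|F-k\,\partial_q\ln\mu|^2}\,\dd t$ of \cite{MGS}, with $\mu$ the position density, have this property for every $k$. For none of them is a harmonic protocol optimal in (W), or in (L) with harmonic $U_\iota$, once $g$ is small.

\section{Conclusion}

For a change of stiffness and for a uniform compression, the dissipation attainable with a large effort $\cF$ exceeds its infimum by $\cF^{-2/3}$, up to logarithms. Between harmonic traps this rate is achieved by a harmonic potential plus a time-dependent periodic one.

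Several questions remain open. We have not removed the logarithms, and we have determined the exponents only for the mean square force and for these two families of transitions. If the entire final density is prescribed in (L), the lower bounds still hold with the value \eqref{C0L}. Our protocols, however, reach that density only up to a relative entropy of order $g^{2/5}|\ln g|^4$, and we do not claim the upper bounds for that version of the problem.

\end{document}
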